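# On trimming and the universal strong law of large numbers for conditional expectations

Claude

*Autonomous unpublished manuscript*

The Nadaraya–Watson estimator with a window kernel averages the responses whose covariates lie within distance $h_n$ of a point $x\in\mathbb R^d$. We ask how many extreme responses must be deleted from the window for this average to converge to $\mathrm E(Y|X=x)$, with probability 1 and for almost every $x$, under every distribution with $\mathrm E|Y|<\infty$. We answer this for all window widths with $h_n\searrow0$ and $nh_n^d\nearrow\infty$. Deleting $k_n\geqslant1$ responses works if and only if $k_n=o(nh_n^d)$ and $\log^+D_n=O(k_n)$, where $D_n$ is the doubling time of $nh_n^d$ on the logarithmic scale. No deletion is needed if and only if $h_n$ passes a series test, whose threshold is at $h_n=n^{-c/\log\log n}$. For $h_n=Cn^{-\delta}$ the answer is exactly one. For a fixed positive number of deletions we also find the exact relation between the moments of $Y$ and the admissible window widths.

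*Keywords:* conditional expectation; covering lemma; Nadaraya–Watson estimator; strong law of large numbers; trimmed mean; universal convergence

## 1. Introduction and summary

Consider independent copies $(X_1,Y_1),(X_2,Y_2),\ldots$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$. Write $\mu$ for the law of $X$, $r(x)=\mathrm E(Y|X=x)$, and $B(x,h)$ for the closed Euclidean ball. With the indicator of the unit ball as kernel, the Nadaraya–Watson (NW) estimator is

$$\hat r_n(x)=\frac1{|W_n|}\sum_{i\in W_n}Y_i,\qquad W_n=\{i\leqslant n: X_i\in B(x,h_n)\}.\tag{1.1}$$

An empty average is 0. Following Kozek, Leslie and Schuster (1998), we say that an estimator obeys the *universal strong law of large numbers for conditional expectations* (universal SLLNCE) if, whenever $\mathrm E|Y|<\infty$, it converges to $r(x)$ with probability 1 (w.p. 1) for $\mu$ a.e. $x$.

For $h_n=Cn^{-\delta}$, $0<\delta<1/d$, Kozek *et al.* (1998) obtained this convergence in three situations: when $\mu$ meets a regularity condition (their Assumption $\kappa$), when $Y$ has an additional logarithmic moment, and when the responses are truncated at a deterministic level. They left the universal law for (1.1) open, and suggested in their Remark 3 that robust estimators might obey it. Universal laws have since been proved for truncated and otherwise modified estimators by Algoet and Györfi (1999), for recursive estimators by Walk (2001), and for nearest neighbour estimators by Walk (2008); see also Györfi *et al.* (2002, Chapter 25).

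The mildest robust modification of (1.1) is to delete a few extreme responses from the window. Unlike truncation, this requires no choice of scale for $Y$. For ordinary sums with *infinite* mean, deleting extremes can produce a strong law where there was none (Mori 1976; Diamond and Vaaler 1986), and those results suggested our question. Here the mean is finite, and the difficulty comes from the shrinking window and the arbitrary measure $\mu$. A different trimmed NW estimator, with a fixed trimming proportion, was studied by Dhar *et al.* (2019) for its robustness and efficiency. We know of no earlier work on the amount of trimming that the universal law requires.

Under the usual monotonicity conditions on $h_n$ we prove the following.

- The sequences $k_n\geqslant1$ of deletions that give the universal SLLNCE are characterized by two growth conditions (Theorem 1). For $h_n=Cn^{-\delta}$ one deletion suffices.
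- The unmodified estimator (1.1) obeys the universal SLLNCE if and only if $h_n$ passes a series test (Theorem 2). In particular, there are window widths for which it does.
- With a fixed number $k\geqslant1$ of deletions, the admissible window widths under a given moment condition are determined exactly (Theorem 3).

The main tool is a covering inequality for windows with a prescribed expected number of observations (Lemma 2). It shows that certain error probabilities are square summable for every $\mu$. One deletion has the effect of squaring them.

Section 2 states the results and Section 3 proves them. Auxiliary facts are in the Appendix.

## 2. The main results

Put $g_n=nh_n^d$. The following assumption is in force throughout.

**Assumption H.** *The sequence $h_n>0$ is non-increasing and tends to $0$. The sequence $g_n$ is non-decreasing and tends to $\infty$. The integers $k_n\geqslant0$ are non-decreasing.*

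Let $\tilde r_n(x)$ be the average of the responses that remain in $W_n$ after one of the following operations:

- deletion of the $k_n$ responses of largest modulus;
- deletion of the $k_n$ largest and the $k_n$ smallest responses.

Ties are broken by indices, and everything is deleted if the window is too small. All our results hold for either rule. If $k_n\equiv0$, then $\tilde r_n=\hat r_n$.

Define

$$D_n=\log(n/n_*),\qquad n_*=\min\{m:g_m>g_n/2\}.$$

**Theorem 1.** *Let $k_n\geqslant1$. The estimator $\tilde r_n$ obeys the universal SLLNCE if and only if*

$$k_n=o(g_n)\qquad\text{and}\qquad\log^+D_n=O(k_n).\tag{2.1}$$

**Corollary 1.** *Let $h_n=Cn^{-\delta}$, $0<\delta<1/d$. Then $k_n\equiv1$ gives the universal SLLNCE. Moreover, let $Y_n^*(x)$ be a response of largest modulus in the window. If $\mathrm E|Y|<\infty$, then for $\mu$ a.e. $x$ and w.p. 1*

$$\hat r_n(x)=r(x)+Y_n^*(x)/|W_n|+o(1).$$

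For these window widths, therefore, any failure of the NW estimator is caused by one observation at a time. The next theorem says when deletion is unnecessary. Let $\tau(h)=\min\{m:h_m\leqslant h\}$.

**Theorem 2.** *The NW estimator $\hat r_n$ obeys the universal SLLNCE if and only if*

$$\sum_{n=1}^\infty\frac1{\tau(\theta h_n)}<\infty\quad\text{for some }\theta\in(0,1).\tag{2.2}$$

**Corollary 2.** *Some sequence $k_n$ gives the universal SLLNCE if and only if $g_n/\log\log n\to\infty$. In that case $k_n=\lceil\log\log(n+2)\rceil$ does.*

**Example 1.** Let $h_n=\exp\{-c\log n/(\log\log n)^\beta\}$ for large $n$, where $c,\beta>0$. Then

$$\log(\tau(\theta h_n)/n)\sim c^{-1}\log(1/\theta)(\log\log n)^\beta,$$

so (2.2) holds exactly when $\beta\geqslant1$. For $h_n=Cn^{-\delta}$ we have $\tau(\theta h_n)=O(n)$, and (2.2) fails. Computing $D_n$ gives the rest of the following table.

| Window width, for large $n$ | Least trimming giving the universal SLLNCE |
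|---|---|
| $h_n=\exp\{-c\log n/(\log\log n)^\beta\}$, $\beta\geqslant1$ | $0$ |
| the same with $0<\beta<1$, or $h_n=Cn^{-\delta}$ | $1$ |
| $g_n=n^{1/\log\log n}$ | of order $\log\log\log n$ |
| $g_n=(\log n)^\beta$, $\beta>0$ | of order $\log\log n$ |
| $g_n=O(\log\log n)$ | no trimming suffices |

Additional moments can take the place of additional trimming. Let $\psi:[0,\infty)\to[1,\infty)$ be non-decreasing, with $t^{-\alpha}\psi(t)$ non-increasing for some $\alpha\in[0,1)$.

**Theorem 3.** *Let $k_n\equiv k\geqslant1$. The convergence $\tilde r_n(x)\to r(x)$, w.p. 1 for $\mu$ a.e. $x$, holds under every distribution with $\mathrm E|Y|\psi(|Y|)<\infty$ if and only if*

$$D_n=O\big(\psi(g_n)^{k+1}\big).\tag{2.3}$$

**Remark 1.** For the untrimmed estimator, Theorem 2 of Kozek *et al.* (1998) gives the sufficient condition $\sum_n1/(n\psi(g_n))<\infty$. If $\mathrm E|Y|^{1+\alpha}<\infty$ with $0<\alpha<1$, and $g_n=(\log n)^\beta$, that condition reads $\alpha\beta>1$. With $k$ deletions the exact condition is $(k+1)\alpha\beta\geqslant1$.

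## 3. Proofs of the theorems

In Theorems 1 and 2 we take $\psi\equiv1$. The letter $C$ denotes constants that may change from line to line. Write

$$\mu_x(h)=\mu(B(x,h)),\qquad\gamma_x(n)=n\mu_x(h_n).$$

We call a pair $(x,n)$ *$t$-critical* if $t\leqslant\gamma_x(n)<2t$.

Suppose that $\mathrm E|Y|\psi(|Y|)<\infty$. Let $Z=|Y|\vee1$ and

$$\varphi_u(z)=\psi(u)(z\wedge u)^2/u,\qquad\nu_l(A)=\mathrm E[\varphi_{2^l}(Z);X\in A],\quad l\in\mathbb Z.$$

The properties of $\psi$ give

$$\varphi_u(z)\leqslant z\psi(z)\min\{u/z,(z/u)^{1-\alpha}\},\qquad\varphi_u\leqslant(t/u)\varphi_t\quad(u\leqslant t).\tag{3.1}$$

Summing two geometric series, we get

$$\sum_l\nu_l(\mathbb R^d)\leqslant C\,\mathrm EZ\psi(Z)<\infty.\tag{3.2}$$

Call $x$ *regular* if $\inf_n\gamma_x(n)/g_n>0$ and, as $h\to0$ and $u\to\infty$ jointly,

$$\mathrm E(Y^\pm\wedge u\,|\,X\in B(x,h))\to\mathrm E(Y^\pm|X=x)<\infty,\qquad\mathrm E(\varphi_u(Z)\,|\,X\in B(x,h))\to0.\tag{3.3}$$

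Then $\mu$ a.e. $x$ is regular. The condition on $\gamma_x$ follows from Lemma 5. For (3.3), use the bounds

$$Y^\pm\wedge M\leqslant Y^\pm\wedge u\leqslant Y^\pm\quad(u\geqslant M),\qquad\varphi_u(Z)\leqslant M^2\psi(u)/u+Z\psi(Z)I(Z>M).$$

Apply Lemma 6 to the bounding variables for $M=1,2,\ldots$, and let $M\to\infty$.

Fix a regular $x$ and $\epsilon\in(0,1/2)$, and put $q=1+\epsilon$. Partition the positive integers into *cells* according to the values of

$$\lfloor\log_qn\rfloor,\qquad\lfloor\log_q\mu_x(h_n)\rfloor,\qquad k_n.$$

These three sequences are monotone, so each cell is a finite interval $I=[n',n'']$. Let $k=k_I$ be the value of $k_n$ on $I$. Define $l=l_I$ by requiring $(x,n')$ to be $2^l$-critical, and set

$$u_I=\frac{\epsilon2^l}{k+1},\qquad v_I=\mathrm E(\varphi_{u_I}(Z)\,|\,X\in B(x,h_{n'})).$$

If $k_n=o(g_n)$, then $u_I\to\infty$ and $v_I\to0$ along the cells. By (3.1),

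$$v_I\leqslant\frac{k+1}\epsilon\cdot\frac{\nu_l(B(x,h_{n'}))}{\mu_x(h_{n'})}.\tag{3.4}$$

The first lemma combines two familiar devices: comparison of a trimmed sum with a truncated one, and the monotonicity argument of Etemadi (1981).

**Lemma 1.** *Let $k_n=o(g_n)$ and let $x$ be regular. Suppose that for every $\epsilon\in(0,1/2)$*

$$\sum_I\left(\frac{11v_I}{\epsilon\psi(u_I)}\right)^{k_I+1}<\infty.\tag{3.5}$$

*Then $|W_n|\to\infty$ and $\tilde r_n(x)\to r(x)$ w.p. 1.*

*Proof.* Consider a cell with $u=u_I\geqslant1$. Let $\zeta_i$ stand for one of $Y_i^+\wedge u$, $Y_i^-\wedge u$ and $1$. For $n\in I$,

$$\sum_{i\leqslant n'}\zeta_iI(X_i\in B(x,h_{n''}))\leqslant\sum_{i\in W_n}\zeta_i\leqslant\sum_{i\leqslant n''}\zeta_iI(X_i\in B(x,h_{n'})).\tag{3.6}$$

Call the cell *bad* if either of the following happens:

- one of the six outer sums in (3.6) differs from its mean by at least $(k+1)u=\epsilon2^l$;
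- more than $k$ indices $i\leqslant n''$ satisfy $X_i\in B(x,h_{n'})$ and $|Y_i|>u$.

Put $V=n''\mathrm E[(Z\wedge u)^2;X\in B(x,h_{n'})]$. In each outer sum, the second moments of the terms add up to at most $V$. The count in the second event is binomial with mean at most $V/u^2$. Since $n''\leqslant2n'$, we have $V\leqslant2^{l+2}uv_I/\psi(u)$. Lemma 7 now gives

$$\Pr(I\text{ is bad})\leqslant13\left(\frac{\mathrm eV}{(k+1)u^2}\right)^{k+1}\leqslant13\left(\frac{11v_I}{\epsilon\psi(u)}\right)^{k+1}.$$

Hence w.p. 1 only finitely many cells are bad.

If $n$ lies in a cell that is not bad, every response of modulus greater than $u$ is deleted from $W_n$. The sum of the retained responses therefore differs from $\sum_{i\in W_n}(Y_i^+\wedge u-Y_i^-\wedge u)$ by at most $2ku\leqslant2\epsilon\gamma_x(n')$. Their number differs from $|W_n|$ by at most $2k=o(\gamma_x(n'))$.

Divide the sum and the number by $\gamma_x(n')$, and note that

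$$\gamma_x(n')/q\leqslant n'\mu_x(h_{n''})\leqslant n''\mu_x(h_{n'})\leqslant q\gamma_x(n').$$

By (3.3) and (3.6), all limit points of the normalized sum are within $\epsilon(\mathrm E(|Y|\,|X=x)+4)$ of $r(x)$. All limit points of the normalized number are within $2\epsilon$ of 1. Let $\epsilon\to0$ along a sequence. □

For integers $j$ and $k$, define the finite intervals

$$G_j=\{n:2^j\leqslant g_n<2^{j+1}\},\qquad J_{j,k}=\{n\in G_j:k_n=k\}.$$

**Lemma 2.** *Let $t>0$ and let $\nu$ be a finite Borel measure on $\mathbb R^d$. With $\max\emptyset=0$, put*

$$f_j(x)=\max\left\{\frac{\nu(B(x,h_n))}{\mu_x(h_n)}:n\in G_j,\ (x,n)\text{ is }t\text{-critical}\right\}.$$

*Then, for every $\lambda>0$,*

$$\sum_j\mu\{f_j>\lambda\}\leqslant\frac{8\cdot6^d}\lambda\,\nu(\mathbb R^d).$$

*Consequently, $\int\sum_j(f_j\wedge1)^2\,\mathrm d\mu\leqslant16\cdot6^d\,\nu(\mathbb R^d)$.*

*Proof.* Consider the balls $B=B(z,h_n)$ for which $(z,n)$ is $t$-critical and $\nu(B)>\lambda\mu(B)$. For $n=1,2,\ldots$ in turn, select a maximal family of such balls with index $n$ that are disjoint from each other and from all balls selected earlier. Each family is finite, because its balls have $\mu$-measure at least $t/n$.

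Suppose that $f_j(x)>\lambda$, the maximum being attained at $m\in G_j$. Then $B(x,h_m)$ meets a selected ball $B(z,h_n)$ with $n\leqslant m$. Thus $x$ belongs to

$$E_j(z,n)=\{x\in B(z,2h_n):(x,m)\text{ is }t\text{-critical for some }m\in G_j,\ m\geqslant n\}.$$

For $x$ and $m$ as in this definition,

$$\mu_x(h_m)<2t/m=2th_m^d/g_m\leqslant2^{1-j}th_m^d.$$

By Lemma 5, $\mu(E_j(z,n))\leqslant6^d2^{1-j}th_n^d$. If $n\in G_i$, the set $E_j(z,n)$ is empty for $j<i$. Therefore

$$\sum_j\mu(E_j(z,n))\leqslant4\cdot6^d\,2^{-i}th_n^d\leqslant8\cdot6^d\,\frac tn\leqslant8\cdot6^d\mu_z(h_n)\leqslant\frac{8\cdot6^d}\lambda\nu(B(z,h_n)).$$

Summing over the selected balls, which are disjoint, proves the first assertion. For the second, multiply by $2\lambda$ and integrate over $0<\lambda<1$. □

We next put the conditions of Theorems 1 and 3 into a common form. For non-empty $J=J_{j,k}$ let $\Lambda_{j,k}=1+\log(\max J/\min J)$. The second condition in (2.1) and condition (2.3) both say that, for some $A\geqslant2$,

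$$D_n\leqslant(A\psi(g_n))^{k_n+1}\quad\text{for all }n.\tag{3.7}$$

This is equivalent to the existence of $A\geqslant2$ such that

$$\Lambda_{j,k}\leqslant(A\psi(2^j))^{k+1}\quad\text{for all non-empty }J_{j,k}.\tag{3.8}$$

Indeed, $\Lambda_{j,k}\leqslant1+D_{\max J}$ and $\psi(2t)\leqslant2\psi(t)$, so (3.7) implies (3.8). Conversely, $D_n$ is at most the sum of $\Lambda_{j,k}$ over the intervals that meet $[n_*,n]$. These involve only $k\leqslant k_n$ and at most two values of $j$, both with $2^j\leqslant g_n$. So (3.8) gives $D_n\leqslant4(A\psi(g_n))^{k_n+1}$.

*Proof of Theorems 1 and 3: sufficiency.* Let $f_{j,l}$ be the functions of Lemma 2 for $t=2^l$ and $\nu=\nu_l$. By (3.2), $\sum_{j,l}(f_{j,l}\wedge1)^2<\infty$ $\mu$ a.e. Each $f_{j,l}$ is finite, so

$$\sum_{j,l}f_{j,l}(x)^2<\infty\qquad\mu\text{ a.e.}\tag{3.9}$$

Fix a regular $x$ satisfying (3.9), and fix $\epsilon$. Constants may now depend on $x$ and $\epsilon$.

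Say that a cell has type $(j,l,k)$ if $n'\in J_{j,k}$ and $l_I=l$. Among cells of a given type, $\lfloor\log_qn'\rfloor$ takes at most $C\Lambda_{j,k}$ values. Once that value is given, $\mu_x(h_{n'})=\gamma_x(n')/n'$ is determined within a factor $2q$. Hence there are at most $C\Lambda_{j,k}$ cells of each type.

For such a cell, $\psi(2^j)\leqslant C\psi(u_I)$. This is trivial if $\psi\equiv1$. If $k$ is fixed, it follows because $u_I/2^j$ is bounded below, by regularity of $x$. By (3.8), the term of (3.5) belonging to $I$ is thus at most $(C_1v_I)^{k+1}/\Lambda_{j,k}$, with $C_1$ independent of $I$.

For all but finitely many cells, $C_1v_I\leqslant1/2$. For these cells, $k\geqslant1$ and (3.4) give

$$(C_1v_I)^{k+1}\leqslant2^{1-k}(C_1v_I)^2\leqslant C\,2^{-k}(k+1)^2f_{j,l}(x)^2.$$

Apart from finitely many terms, the series (3.5) is therefore bounded by

$$C\sum_{k\geqslant1}2^{-k}(k+1)^2\sum_{j,l}f_{j,l}(x)^2<\infty,$$

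and Lemma 1 applies. □

Necessity in Theorems 1 and 3 is contained in the next lemma, which also allows $k_n=0$.

**Lemma 3.** *Assume that $\psi\equiv1$ or that $k_n$ is constant. Let $X$ be uniform on $B(0,1)$. Suppose that $\tilde r_n(x)\to\mathrm EY$ w.p. 1 for $\mu$ a.e. $x$ whenever $Y\geqslant0$ is independent of $X$ and $\mathrm EY\psi(Y)<\infty$. Then $k_n=o(g_n)$, and (3.8) holds for some $A$.*

*Proof.* If $|x|<1$, then $\gamma_x(n)=g_n$ for large $n$.

Suppose that $k_n\geqslant cg_n$ along a subsequence, where $0<c\leqslant1$. Let $Y$ be a $\{0,1\}$ variable with mean $c/2$. Along the subsequence, Markov's inequality shows that the window contains at most $k_n$ ones with probability at least $1/2$. In that event $\tilde r_n(x)=0$, which contradicts convergence to $c/2$. Thus $k_n=o(g_n)$.

Now suppose that (3.8) fails for every $A$. Then, for every $A$, it fails for arbitrarily late intervals $J_{j,k}$. For each $a=1,2,\ldots$ we shall choose one such interval $J=J_{j,k}$, later than those chosen before. Put $t=2^j$. Let $s=k+1$ if $\psi\equiv1$, and $s=1$ otherwise. Give $Y$ the value

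$$y_a=at/s\quad\text{with probability}\quad\pi_a=\frac{2^{-a}}{y_a\psi(y_a)},$$

and the value 0 with the remaining probability. By taking the intervals late enough we ensure that $1\leqslant y_1<y_2<\cdots$, that $h_n\leqslant1$ on $J$, and that $t/2\geqslant2k+s$. Then $\sum_a\pi_a\leqslant1$ and $\mathrm EY\psi(Y)=1$.

Consider the times $n_i=2^i\min J$, $i\geqslant1$, that lie in $J$, and a point $x$ whose windows at these times lie in $B(0,1)$. Call trial $i$ a success if at least $k+s$ observations with indices in $(n_i/2,n_i]$ have covariate in $B(x,h_{n_i})$ and response $y_a$. The trials are independent.

The count in each trial is binomial with mean between $t\pi_a/2$ and $t\pi_a\leqslant s$. Since $\psi(y_a)\leqslant a\psi(t)$, Lemma 7(b) bounds the success probability below by

$$\left(\frac{2^{-a-1}s}{\mathrm e^2a^2(k+s)\psi(t)}\right)^{k+s}\geqslant\left(\frac{c_a}{\psi(t)}\right)^{k+1}.$$

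Here $c_a\in(0,1)$ can be chosen independently of $J$. Indeed, in the first case $\psi\equiv1$, $s/(k+s)\geqslant1/2$ and $k+s\leqslant2(k+1)$. In the second case $k$ is fixed and $s=1$.

Set $A=2a/c_a$ and

$$N=\lceil a(\psi(t)/c_a)^{k+1}\rceil\leqslant(A\psi(t))^{k+1}.$$

Choose $J$ to violate (3.8) with constant $2A$. Then $n_1,\ldots,n_N\in J$, and all $N$ trials fail with probability at most $\mathrm e^{-a}$.

For fixed $a$ we have $N=\mathrm e^{o(t)}$ as $J$ moves to infinity. This follows from $k=o(t)$ in the first case and from $\psi(t)=O(t)$ in the second. We may therefore also require $2N\mathrm e^{-t/8}\leqslant\mathrm e^{-a}$. By Lemma 7(b), with probability at least $1-\mathrm e^{-a}$ all $N$ windows contain between $t/2$ and $4t$ observations.

At a successful trial with such a window, either trimming rule retains at least $s$ responses of size at least $y_a$. The estimate is then at least $sy_a/(4t)=a/4$. By the Borel–Cantelli lemma, $\limsup_n\tilde r_n(x)=\infty$ w.p. 1 for every $|x|<1$, a contradiction. □

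*Proof of Theorem 2: sufficiency.* Without trimming, (3.5) contains first powers of $v_I$, so (3.9) is no longer enough. Take $\theta$ from (2.2). For $p\geqslant0$ put $H_p=h_{2^p}$ and $T_p=\tau(\theta H_p)>2^p$. Since $\tau(\theta h_n)\leqslant T_p$ for $n\leqslant2^p$, we have $\sum_p2^p/T_p<\infty$. Define

$$F_p=\{x:\gamma_x(n)\leqslant2^{p+2}\mu_x(3H_p)\text{ for some }n\geqslant T_p\},\qquad\Omega_l=\mathbb R^d\setminus\bigcup_{p\geqslant l}F_p,$$

$$b_{p,l}(x)=\max\left\{\frac{\nu_l(B(x,h_n))}{\mu_x(h_n)}:2^p\leqslant n<2^{p+1},\ (x,n)\text{ is }2^l\text{-critical}\right\}.$$

**Lemma 4.** *There is a constant $C=C(d,\theta)$ such that, for all $p,l\geqslant0$,*

$$\mu(F_p)\leqslant C2^p/T_p\qquad\text{and}\qquad\int_{\Omega_l}\sum_{p\geqslant0}b_{p,l}\,\mathrm d\mu\leqslant C\nu_l(\mathbb R^d).$$

*Proof.* Assumption H implies $h_{n+1}\geqslant h_n/2$. Hence $g_n\geqslant g_{T_p}\geqslant T_p(\theta H_p/2)^d$ for $n\geqslant T_p$.

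Cover $\mathbb R^d$ by the balls $B(z,H_p)$, with $z$ running through a maximal $H_p$-separated set. No point lies in more than $9^d$ of the balls $B(z,4H_p)$. Each $x\in F_p\cap B(z,H_p)$ has an $n\geqslant T_p$ with

$$\mu_x(h_n)\leqslant\frac{2^{p+2}\mu_z(4H_p)}{T_p(\theta H_p/2)^d}\,h_n^d.$$

By Lemma 5, $\mu(F_p\cap B(z,H_p))\leqslant4(6/\theta)^d(2^p/T_p)\mu_z(4H_p)$. Summing over $z$ proves the first bound.

For the second bound, fix $l$. Let $E_p(y)$ be the set of $x\in\Omega_l$ such that $y\in B(x,h_n)$ for some $n\in[2^p,2^{p+1})$ with $(x,n)$ $2^l$-critical. For $x\in\Omega_l$,

$$b_{p,l}(x)\leqslant2^{p+1-l}\,\nu_l\{y:x\in E_p(y)\}.$$

By Fubini's theorem it is enough to prove that, for every $y$,

$$\sum_p2^{p+1-l}\mu(E_p(y))\leqslant C.\tag{3.10}$$

We may assume that some $E_p(y)$ is non-empty. Let $p_0$ be the least such $p$, let $(z,m)$ be a critical pair witnessing this, and put $H=H_{p_0}$. Since $2^l\leqslant\gamma_z(m)\leqslant m<2^{p_0+1}$, we have $p_0\geqslant l$.

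Let $x\in E_p(y)$, with witness $n$. The balls $B(x,h_n)$ and $B(z,h_m)$ both contain $y$ and have radius at most $H$. Hence

$$\gamma_x(n)<2\gamma_z(m)\leqslant2^{p_0+2}\mu_x(3H).$$

As $x\notin F_{p_0}$, this forces $n<T_{p_0}$, that is, $h_n>\theta H$.

All the sets $E_p(y)$ lie in $B(y,H)$. Partition this ball into at most $C(d,\theta)$ Borel sets $Q$ of diameter at most $\theta H$. If $Q$ contains a point $x\in E_p(y)$, then $Q\subset B(x,h_n)$, and so $2^{p+1-l}\mu(Q)\leqslant4$. The sum of $2^{p+1-l}\mu(Q)$ over all such $p$ is therefore at most 8. This proves (3.10). □

By Lemma 4 and the Borel–Cantelli lemma, $\mu$ a.e. $x$ lies in $\Omega_l$ for all large $l$. The remaining values of $l$ contribute only finitely many non-zero $b_{p,l}(x)$, because $\gamma_x(n)\to\infty$. So Lemma 4 and (3.2) give $\sum_{p,l}b_{p,l}(x)<\infty$ $\mu$ a.e.

The number of cells with $2^p\leqslant n'<2^{p+1}$ and $l_I=l$ is bounded in terms of $\epsilon$. Hence (3.4) yields $\sum_Iv_I<\infty$, and Lemma 1 applies with $k_n\equiv0$. □

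*Proof of Theorem 2: necessity.* Suppose that (2.2) fails. If $D_n$ is unbounded, Lemma 3 already shows that the universal SLLNCE fails.

Assume then that $D_n$ is bounded. There is an integer $M$ with $g_{Mn}\geqslant2g_n$ for all $n$, so $g_n$ grows at least like a positive power of $n$. By Lemmas 5 and 7(b) and the Borel–Cantelli lemma, for any $\mu$, for $\mu$ a.e. $x$ and w.p. 1,

$$|W_n|\leqslant2\gamma_x(n)\quad\text{for all large }n.\tag{3.11}$$

*The distribution of $X$.* We use a Cantor measure with independent digits, of the kind considered in Example 1 and Remark 5 of Kozek *et al.* (1998). For $i\geqslant0$ let $\sigma_i=8^{-i}h_1$ and $n_i=\tau(\sigma_i/2)$. Then $\sigma_i/4<h_{n_i}\leqslant\sigma_i/2$, and monotonicity of $g_n$ gives $n_{i+1}\geqslant4n_i$. On the first coordinate axis put

$$X=\sum_{i\geqslant1}\sigma_iU_i,\qquad\Pr(U_i=1)=1-\Pr(U_i=0)=n_{i-1}/n_i\leqslant1/4,$$

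where the digits $U_i$ are independent.

Two points of the support are within $\sigma_i/7$ of each other if their first $i$ digits agree. Otherwise they are at least $6\sigma_i/7$ apart. So, for $x$ in the support, $B(x,h_{n_i})$ meets the support in exactly the points sharing the first $i$ digits of $x$.

*The distribution of $Y$.* Let $L\geqslant1$ and $\theta=8^{-L-1}$. For $n_{j-1}\leqslant n<n_j$ we have $\tau(\theta h_n)\geqslant n_{j+L}$. The failure of (2.2) therefore implies

$$\sum_jn_j/n_{j+L}=\infty\quad\text{for every }L.\tag{3.12}$$

Give a block of digits $S=\{j+1,\ldots,j+L\}$ the weight $w_S=n_j/n_{j+L}\leqslant4^{-L}$. This is the probability that all its digits equal 1.

For $a=1,2,\ldots$ choose finitely many blocks of length $L=4^a$, with total weight between $4^{-a}$ and $2\cdot4^{-a}$, so that all chosen blocks are disjoint. To do this, restrict $j$ to a residue class modulo $L$ on which (3.12) diverges, and start beyond the blocks already chosen.

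For a chosen block $S$, write $a(S)$ for its value of $a$, and put $t_S(x)=\gamma_x(n_j)$. This depends only on the first $j$ digits of $x$. With $V$ uniform on $(0,1)$ and independent of $X$, define

$$Y=\sum_S2^{a(S)}\,(t_S(X)\vee1)\;I(U_i=1\text{ for all }i\in S)\;I\!\left(V\leqslant\frac1{t_S(X)\vee1}\right).$$

Then $Y\geqslant0$ and $\mathrm EY=\sum_S2^{a(S)}w_S\leqslant2$. We generate the sample from independent copies $(X_m,V_m)$ of $(X,V)$.

*Divergence.* Let $R=R_S(x)\in\{0,\ldots,L\}$ be the length of the initial run of ones among the digits of $x$ in $S$. Put

$$\xi_S(x)=I(R\geqslant1)\,n_{j+R}/n_{j+L}.$$

Under $\mu$ the $\xi_S$ are independent and take values in $[0,1]$. Also,

$$\int\xi_S\,\mathrm d\mu\geqslant\sum_{i=1}^L\frac34\cdot\frac{n_j}{n_{j+i}}\cdot\frac{n_{j+i}}{n_{j+L}}=\frac34Lw_S.$$

The blocks belonging to each $a$ contribute at least $3/4$ to the sum of these means. Hence $\sum_S\xi_S(x)=\infty$ $\mu$ a.e.

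Fix such an $x$ for which also $\gamma_x(n)\to\infty$ and (3.11) holds. Discard the finitely many blocks with $t_S(x)<1$, and all blocks with $R=0$. For a remaining block put $t=t_S(x)$. The choice of digit probabilities gives

$$\gamma_x(n_{j+R})=n_{j+R}\cdot\frac t{n_j}\cdot\frac{n_j}{n_{j+R}}=t.$$

Let $\mathscr E_S$ be the event that, for some $m\in(n_{j+R-1},n_{j+R}]$, the point $X_m$ shares the first $j$ digits of $x$, has only ones in $S$, and satisfies $V_m\leqslant1/t$. For a single $m$ this has probability $(t/n_j)\,w_S/t=1/n_{j+L}$. Therefore

$$\Pr(\mathscr E_S)\geqslant1-\exp(-\tfrac34\xi_S(x))\geqslant\tfrac12\xi_S(x).$$

Different blocks use disjoint sets of observations, so the events $\mathscr E_S$ are independent. Thus w.p. 1 infinitely many of them occur.

On $\mathscr E_S$, the window at time $n_{j+R}$ contains a response of size at least $2^{a(S)}t$. By (3.11), $\hat r_{n_{j+R}}(x)\geqslant2^{a(S)-1}$ for infinitely many $S$. Each $a$ has finitely many blocks, so $\limsup_n\hat r_n(x)=\infty$ w.p. 1 for $\mu$ a.e. $x$. □

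**Remark 2.** For $h_n=Cn^{-\delta}$ our digit probabilities tend to $8^{-1/\delta}$. Remark 5 of Kozek *et al.* (1998) states without proof that, on the triadic Cantor set, convergence of the digit probabilities to any $p\in(0,1)$ implies Assumption $\kappa$. That would seem to exclude examples like ours, but the statement needs correction. If all digit probabilities equal $p\ne1/2$, the logarithm of the mass of the $i$th cylinder containing $x$ is a random walk with non-degenerate steps. Almost surely it does not stay within bounded distance of any linear function of $i$, so Assumption $\kappa$ fails. Their Theorem 1 is not affected.

*Proof of Corollary 1.* Here $D_n$ is bounded, so Theorem 1 applies with $k_n\equiv1$. For the first trimming rule,

$$\hat r_n(x)-Y_n^*(x)/|W_n|=(1-1/|W_n|)\,\tilde r_n(x).$$

This holds for any choice of $Y_n^*(x)$, since the proof of Lemma 1 does not depend on how ties are broken. That lemma also gives $|W_n|\to\infty$. □

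*Proof of Corollary 2.* Since $D_n\leqslant\log n$, sufficiency follows from Theorem 1. Conversely, suppose that the universal SLLNCE holds. Lemma 3 gives $k_n=o(g_n)$ and (3.8) with $\psi\equiv1$. Summing $\Lambda_{j,k}$ over the intervals that meet $[1,n]$, we get

$$\log n\leqslant2\,(2+\log_2(g_n/g_1))\,A^{k_n+1}=\mathrm e^{o(g_n)}.$$

Thus $\log\log n=o(g_n)$. □

## 4. Appendix

The following covering argument is standard. Its last assertion is well known; cf. Devroye (1981) and Kozek *et al.* (1998, Lemma 4).

**Lemma 5.** *Let $E\subset B(z,H)$ be a Borel set. Suppose that every $x\in E$ has an index $n(x)$ with $h_{n(x)}\leqslant H$ and $\mu_x(h_{n(x)})\leqslant\eta h_{n(x)}^d$. Then $\mu(E)\leqslant3^d\eta H^d$. In particular, $\inf_n\gamma_x(n)/g_n>0$ for $\mu$ a.e. $x$.*

*Proof.* For $n=1,2,\ldots$ in turn, choose a maximal set of points $x\in E$ that have $n(x)=n$, lie outside all balls chosen earlier, and are more than $h_n$ apart. Choose the balls $B(x,h_n)$ around these points.

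The chosen balls cover $E$. The concentric balls of half the radius are disjoint and lie in $B(z,3H/2)$. By comparison of volumes, the $d$th powers of the chosen radii sum to at most $(3H)^d$. This proves the bound. For the last assertion, take $H\geqslant h_1$, let $\eta\to0$, and then let $H\to\infty$. □

**Lemma 6** (differentiation theorem; Mattila 1995, Corollary 2.14). *If $\xi$ is an integrable random variable, then $\mathrm E(\xi\,|\,X\in B(x,h))\to\mathrm E(\xi|X=x)$ as $h\to0$, for $\mu$ a.e. $x$.*

**Lemma 7.** (a) *Let $S$ be a finite sum of independent variables with values in $[0,u]$, whose second moments add up to at most $V$. For $s>0$,*

$$\Pr(|S-\mathrm ES|\geqslant s)\leqslant2\left(\frac{\mathrm eV}{su}\right)^{s/u}.$$

(b) *Let $S$ be binomial with parameters $n$ and $p$, let $\lambda=np$, and let $m\geqslant1$ be an integer. Then*

$$\Pr(S\geqslant m)\leqslant(\mathrm e\lambda/m)^m,\qquad\Pr(S\notin[\lambda/2,2\lambda])\leqslant2\mathrm e^{-\lambda/8}.$$

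*If $\lambda\leqslant m\leqslant n$ and $p\leqslant1/2$, then also $\Pr(S\geqslant m)\geqslant(\lambda/(\mathrm e^2m))^m$.*

*Proof.* The inequality of Bennett (1962) bounds each tail in (a) by $\exp\{-(V/u^2)\chi(su/V)\}$, where

$$\chi(y)=(1+y)\log(1+y)-y\geqslant y\log(y/\mathrm e).$$

In (b), the first bound follows from $\Pr(S\geqslant m)\leqslant\binom nmp^m$, and the second is Chernoff's bound. For the third,

$$\Pr(S=m)\geqslant(n/m)^mp^m(1-p)^n\geqslant(\lambda/m)^m\mathrm e^{-2\lambda}.\qquad\square$$
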